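# An Uncertainty Principle for Semi-Supervised Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction guarantees coverage on average over the calibration data, but coverage varies between runs when labels are scarce. Semi-supervised methods such as SemiCP use unlabeled data to reduce this variation. We determine how far it can be reduced. Consider any prediction-set method that uses $n$ labeled and $N$ unlabeled i.i.d. examples, and any distribution at which its coverage $1-\alpha$ equals its worst-case coverage. We prove the finite-sample inequality
$$n\operatorname{Var}(\text{coverage given the data})+\tfrac{N}{n+N}\operatorname{Var}(\text{coverage given the input})+\text{churn}\ \ge\ \alpha(1-\alpha),$$
where churn is half the probability that two independent runs disagree about including the true label. Hence a method with no churn gains from unlabeled data only as much as it violates conditional coverage. The inequality is asymptotically sharp: for every score function, we construct one exactly valid method that attains it in the limit at every distribution. For exactly valid classification, we derive the optimal asymptotic trade-off between coverage variance and set size. For methods with vanishing churn, we also find the exact asymptotic reduction in variance that a coverage surplus of order $n^{-1/2}$ can buy.

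## 1. Introduction

Conformal prediction (CP) turns a trained model into prediction sets with a distribution-free coverage guarantee [20]. The guarantee is an average over calibration sets. With $n$ calibration labels, the coverage of split CP in a single run has variance about $\alpha(1-\alpha)/n$ [19], which is substantial when $n$ is small.

Zhou et al. [23] address this with SemiCP, which imputes scores for $N$ unlabeled examples by Nearest Neighbor Matching (NNM) and adds them to the calibration pool. Their Theorem 2 bounds the coverage gap by $\mathcal O(1/\sqrt N)$ plus an error term. Their experiments pursue three goals together: stable coverage, small sets and conditional coverage. Their Theorem 3 controls the law of the imputed score only after averaging over the labeled sample, so it does not bound the error term in a given run. This leaves open how far the three goals can be met jointly.

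In this work, we answer that question for arbitrary set-valued methods. A method may learn its score, use input-dependent thresholds, randomize, or be designed for the distribution on which it is evaluated. If its coverage there equals its worst-case coverage, then any reduction of the run-to-run variance must reappear as variation of coverage across inputs or as randomness in the sets.

Our contributions are as follows:

- We prove this uncertainty principle for all $n$ and $N$, with an explicit correction when coverage exceeds its worst-case value (Theorem 1). We attain it asymptotically with an exactly valid method (Theorem 2).
- For methods with vanishing churn, we give the sharp asymptotic trade-off between variance and excess coverage. Allowing over-coverage lowers the best mean squared gap by exactly a factor of $e$ (Theorem 3).
- For exactly valid classification, we identify the asymptotic frontier between variance and set size. If all $K$ classes have positive posterior probability, variance $o(1/n)$ forces the average size to tend to $(1-\alpha)K$, whatever $N$ is (Theorem 4).

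## 2. Related work

**Conformal prediction.** Coverage given the calibration data is studied in [19, 7], and the limits of coverage given the input in [19, 5]. Recent minimax lower bounds for the former treat unions of boundedly many intervals [17] and threshold rules for a fixed score [16]. Gui et al. [14] study the cost of enforcing long-run coverage online. Our bound holds at each distribution and does not restrict the form of the sets. To our knowledge, no earlier inequality links the two conditional coverages for arbitrary methods. The term *churn* comes from [18].

**The benefits of unlabeled data.** Regression adjustment with unlabeled inputs reduces variance in estimating means and quantiles [22, 9, 1]. Auxiliary and synthetic data are used for CP in [6, 11].

The closest work is Wang et al. [21]. For a fixed score with a smooth distribution, they show that optimal moment weighting attains the limiting variance in Eq. (6) below. They note that the reduction is the variance of the conditional coverage. That formula is therefore not new. We prove a finite-sample converse over all set-valued methods. We also attain the formula with exact validity and no smoothness assumption, whereas their bound on marginal coverage, given for known moments, has an error of order $n^{-1/2}$.

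**Change of measure.** Our lower bound follows the method of Chapman and Robbins [10]; see also [4, 8, 13]. The additional idea is to perturb the distribution along the method's own inclusion probabilities. Our construction combines the exchangeability argument of conformal risk control [2] with regression adjustment.

## 3. Preliminaries

Let $Z=(X,Y)\sim P$, where $X\in\mathbb R^d$ and $Y$ takes values in a standard Borel space. Fix $\alpha\in(0,1)$, and write $Pf=\int f\,dP$. The data $\mathcal D$ consist of $n\ge1$ labeled examples $Z_i$ and $N\ge0$ unlabeled inputs $\tilde X_j$, all drawn independently from $P$. Put $\kappa=N/(n+N)$.

A *method* is a measurable function $\varphi(\mathcal D;x,y)\in[0,1]$, the probability that $y$ is included in the set at $x$. A pre-trained model is part of the method, and $n$ counts all further labels that it uses. Define
$$c=\int\varphi(\mathcal D;z)\,dP(z),\qquad q(z)=\mathbb E\,\varphi(\mathcal D;z),\qquad r(x)=\mathbb E[q(X,Y)\mid X=x].$$
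Thus $c$ is the coverage given the data and $r$ is the coverage given the input. We call $q$ the *profile*. The marginal coverage is $\beta=\beta(P)=\mathbb Ec=Pq$.

The method is *valid* if $\beta(Q)\ge1-\alpha$ for every distribution $Q$, and *exactly valid* if equality always holds.

**Four measures of instability.** We use
$$V=n\operatorname{Var}(c),\qquad B=\operatorname{Var}\big(r(X)\big),\qquad R=P[q(1-q)],\qquad \delta=\beta(P)-\inf_Q\beta(Q).$$

- $V$ is the scaled run-to-run variance. Conditioning also on a random seed could only increase it.
- $B$ measures the failure of conditional coverage.
- $R$ is the *churn*. Two independent runs disagree about the true label of a test example with probability $2R$.
- $\delta$ is the *slack*. It counts both over-coverage at $P$ and under-coverage elsewhere. It is zero for exactly valid methods, and for split or full CP when scores have no ties under $P$.

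For a function $f$ with values in $[0,1]$, let
$$W_\kappa(f)=\mathbb E\operatorname{Var}\big(f(Z)\mid X\big)+(1-\kappa)\operatorname{Var}\big(\mathbb E[f(Z)\mid X]\big).$$
Since $\operatorname{Var}(q(Z))=\beta(1-\beta)-R$, the law of total variance gives
$$W:=W_\kappa(q)=\beta(1-\beta)-\kappa B-R.\tag{1}$$

In asymptotic statements, $P$ is fixed, $n\to\infty$, and $\kappa_n=N_n/(n+N_n)$ converges to some $\kappa\in[0,1]$.

## 4. Method

Section 4.1 states the lower bound and Section 4.2 attains it. Sections 4.3 and 4.4 treat slack and set size.

### 4.1 The uncertainty principle

**Theorem 1 (Uncertainty principle).** *For every method, every $P$, and all $n$ and $N$,*
$$V+\kappa B+R\ \ge\ \beta(1-\beta)-2\,(\delta\sqrt n)^{1/2}.\tag{2}$$
*Moreover, for every $0<s\le\sqrt{nW}$,*
$$s\sqrt W\ \le\ \delta\sqrt n+\sqrt{e^{s^2}-1}\,\big(\sqrt V+s\sqrt R\big).\tag{3}$$

The proof is in Appendix B.1. It compares $P$ with one distribution whose density relative to $P$ is $1\pm s/\sqrt{nW}$ at most. A method that falls below the zero-slack bound must therefore lose coverage close to $P$. This applies to SemiCP with any unlabeled score.

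**Corollary 1.** *Suppose $\beta_n\to1-\alpha$, $\delta_n\sqrt n\to0$ and $R_n\to0$. For any number of unlabeled examples:*

1. *If $B_n\to0$, then $\liminf V_n\ge\alpha(1-\alpha)$.*
2. *If $V_n\to0$, then $\mathbb E[r_n(X)(1-r_n(X))]\to0$.*

Both parts follow from (2), the second because $\mathbb E[r(1-r)]=\beta(1-\beta)-B$. Under these assumptions, a method with asymptotic conditional coverage cannot improve on the variance of split CP. A gap of order $1/\sqrt N$ with $N\gg n$ requires that nearly every input be covered with probability close to zero or one.

### 4.2 Attaining the bound

A *nested family* $\mathcal F$ is a pointwise totally ordered set of measurable functions with values in $[0,1]$. We require a measurable choice, for each probability measure $\mu$ and $a\in[0,1]$, of a member $f_{\mu,a}$ with $\mu f_{\mu,a}=a$. We use two examples:

- A score $S$ gives the functions $\mathbf 1\{S<\tau\}+\lambda\mathbf 1\{S=\tau\}$, with $\tau\in[-\infty,\infty]$ and $\lambda\in[0,1]$.
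- Any $f_0$ with values in $[0,1]$ gives the *path through $f_0$*: the line segments from $0$ to $f_0$ and from $f_0$ to $1$.

Our method uses the unlabeled data to shift the calibration level. Let $k=\lfloor\sqrt n/2\rfloor$, $m=n-2k$ and $\rho=\min(\alpha,1-\alpha)/4$.

**Pilot step.** Set aside two groups of $k$ labeled examples. Let $\hat f$ be the member of $\mathcal F$ chosen at level $1-\alpha$ for the empirical measure of the first group. On the second group, fit a histogram regression $w$ of $\hat f(Z)$ on $X$, with value $0$ on empty cells. Use nested finite partitions $\Pi_k$ that generate the Borel sets and have $o(k)$ cells. If $k=0$, take $w=0$.

**Calibration step.** Given a candidate $z=(x,y)$, let $\mu_z$ be the empirical measure of $z$ and the remaining $m$ labeled examples. Let $\Delta$ be the mean of $w$ over these $m+1$ inputs, minus its mean over these and the $N$ unlabeled inputs together. Write $[\Delta]$ for $\Delta$ clipped to $[-\rho,\rho]$. Let $\bar\Delta$ be the average of $[\Delta]$ over all choices of which $m+1$ of the $m+1+N$ inputs count as labeled. Set
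$$a=1-\alpha+[\Delta]-\bar\Delta,\tag{4}$$
$$\varphi(\mathcal D;z)=f_{\mu_z,a}(z).\tag{5}$$

**Theorem 2 (Attainment).** *For every nested family, this method is exactly valid for all $n$ and $N$. Validity needs only exchangeability of the labeled, unlabeled and test examples. For i.i.d. data from any $P$, put $f^*=f_{P,1-\alpha}$. Then $q_n\to f^*$ in $L^1(P)$ and $V_n\to W_\kappa(f^*)$. In particular,*
$$V_n+\kappa_nB_n+R_n\to\alpha(1-\alpha).$$

The proof is in Appendix B.2. For a score with $P(S\le\tau)=1-\alpha$, the churn vanishes and
$$V_n\to\alpha(1-\alpha)-\kappa\operatorname{Var}\big(P(S\le\tau\mid X)\big).\tag{6}$$

### 4.3 The value of slack

Slack of order $n^{-1/2}$ can reduce the variance further. For $u\ge0$, define
$$\psi(u)=\sup_{s>u}\frac{(s-u)^2}{e^{s^2}-1}.$$
Then $\psi(0)=1$, and $\log\psi(u)\sim-u^2$ as $u\to\infty$.

**Theorem 3 (Slack and variance).**

1. *Suppose $R_n\to0$ and $W_n\to W>0$. If $\limsup\delta_n\sqrt n\le u\sqrt W$, then $\liminf V_n\ge W\psi(u)$. If the methods are valid, then, whatever their slack,*
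$$\liminf n\,\mathbb E\big(c_n-(1-\alpha)\big)^2\ge W/e.$$
2. *Let $f^*$ be an indicator function with $Pf^*=1-\alpha$ and $W:=W_\kappa(f^*)>0$. For every $u>0$ there are valid methods, designed for $P$, such that*
$$q_n\to f^*\text{ in }L^1(P),\qquad \sqrt n\,\big(\beta_n-(1-\alpha)\big)\to u\sqrt W,\qquad V_n\to W\psi(u).$$
*For $u=1/e$, they can be chosen so that $n\,\mathbb E(c_n-(1-\alpha))^2\to W/e$.*

The proof is in Appendix B.3. Thus (3) is asymptotically sharp at every level of slack when churn vanishes. Dividing the variance by a large fixed factor $F$ costs slack of about $\sqrt{W\log F/n}$.

### 4.4 Set size

Now let $Y\in\{1,\dots,K\}$ and $p_y(x)=P(Y=y\mid X=x)$. The average set size of a profile $f$ is $L(f)=\mathbb E\sum_yf(X,y)$. Whenever the constraints are feasible, define the convex program
$$V^*(L)=\min\big\{W_\kappa(f):\ 0\le f\le1,\ Pf=1-\alpha,\ L(f)\le L\big\}.$$

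**Theorem 4 (Size and variance).**

1. *If $\beta_n\to1-\alpha$, $\delta_n\sqrt n\to0$ and $\limsup L(q_n)\le L$, then $\liminf V_n\ge V^*(L)$. For every feasible $L$, exactly valid methods designed for $P$ attain this bound.*
2. *Suppose all $p_y(X)$ are positive almost surely. If $\beta_n\to1-\alpha$, $\delta_n\sqrt n\to0$ and $V_n\to0$, then $L(q_n)\to(1-\alpha)K$.*
3. *If $\delta=0$ and $\mathbb E\sum_y1/p_y(X)<\infty$, then for all $n$ and $N$,*
$$\big(\beta K-L(q)\big)^2\le V\cdot\Big(\mathbb E\sum_y\frac1{p_y(X)}-K^2\Big).\tag{7}$$

The proof is in Appendix B.4. The size $(1-\alpha)K$ in part 2 is that of the rule that ignores the input and returns every label with probability $1-\alpha$.

## 5. Examples

**Every division of the budget occurs.** Let $X$ and $Y$ be independent and uniform on $[0,1]$. Choose $r(x)\in[0,1]$ with mean $1-\alpha$ and any variance $B\le\alpha(1-\alpha)$. For $\lambda\in[0,1]$, the profile
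$$f_0(x,y)=(1-\lambda)r(x)+\lambda\mathbf 1\{y\le r(x)\}$$
has churn $(1-\lambda^2)(\alpha(1-\alpha)-B)$. Apply Theorem 2 to the path through $f_0$. Every pair $B,R\ge0$ with $B+R\le\alpha(1-\alpha)$ then occurs with limiting equality in (2). No coefficient on the left of (2) can be lowered.

**Evenly spread errors make unlabeled data useless.** Let $K=2$ and $\alpha=0.1$, and suppose the top label has posterior probability $0.9$ at every input. For exactly valid methods, (7) reads
$$V\ge\tfrac9{64}(1.8-L)^2.$$
This equals $V^*(L)$ for $1\le L\le1.8$. To see this, include the second label with probability $\theta=9(L-1)/8$ and the top label with probability $1-\theta/9$. At the optimal size $L=1$, the bound is $0.09$, the limiting value for split CP, for every $N$. Halving the standard deviation requires $L\ge1.4$.

**Uneven errors make them useful.** Keep the accuracy at $90\%$, but let the top posterior be $1$ on three quarters of the inputs and $0.6$ on the rest. The singleton sets have $B=0.03$, and Theorem 2 gives $V_n\to0.09-0.03\kappa$. Unlabeled data remove up to a third of the variance, because a quarter of the inputs have only $60\%$ coverage.

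**The reported gains of SemiCP.** Zhou et al. report that SemiCP closes about $85\%$ of the coverage-gap difference to the oracle with the non-randomized APS score. The figure is about $55\%$ with randomized APS, which is designed for conditional coverage. This ordering is consistent with (6), although we have not measured $B$ on their data.

## 6. Conclusion

At a distribution where a method has no slack, its run-to-run variance, conditional coverage variance and churn share a fixed budget. A shift of the calibration level attains this budget asymptotically. A gain in stability from unlabeled data should therefore be reported together with conditional coverage and churn.

**Limitations.** We measure the coverage gap in mean square. This constrains sub-Gaussian deviation bounds of the kind stated in [23], but not the mean absolute gap directly. Our sharpness results are asymptotic, and we do not know the optimal trade-off when slack and churn are both non-negligible. The methods attaining Theorems 3 and 4 are designed for $P$. They establish sharpness and are not proposed for practice.

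# Supplementary Material

## A. Notation and Lemma

Let $P_m$ be the empirical measure of the $m$ calibration examples, and let $f^*=f_{P,1-\alpha}$. The constant $C$ may change between lines and does not depend on $n$. For members $f,f'$ of a nested family, total ordering gives two facts:

- $Pf<Pf'$ implies $f\le f'$ pointwise.
- $P|f-f'|=|Pf-Pf'|$.

The following lemma is a Bahadur representation [3] for a data-dependent level.

**Lemma 1.** *Let $n/2\le m\le n$ and $\varphi(\mathcal D;z)=f_{\mu_z,a(\mathcal D,z)}(z)$. Let $A=A(\mathcal D)$ satisfy $|A|\le2$. Suppose that, outside an event of probability $O(n^{-2})$,*
$$|A|\le n^{-2/5},\qquad \sup_z|a(\mathcal D,z)-(1-\alpha)-A|\le n^{-3/5}.$$
*Then*
$$c-(1-\alpha)=A-(P_m-P)f^*+o_{L^2}(n^{-1/2}).$$
*Also, for large $n$ and all $z$,*
$$f_{P,\,1-\alpha-Cn^{-2/5}}(z)-Cn^{-2}\ \le\ q_n(z)\ \le\ f_{P,\,1-\alpha+Cn^{-2/5}}(z)+Cn^{-2}.$$
*In particular, $q_n\to f^*$ in $L^1(P)$.*

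*Proof.* Put $f_j=f_{P,j/m}$ for $0<j<m$, $f_j=0$ for $j\le0$, and $f_j=1$ for $j\ge m$. We have $\operatorname{Var}(f_j-f^*)\le|Pf_j-(1-\alpha)|$. Every member with $Pf\in[j/m,(j+1)/m]$ lies between $f_{j-1}$ and $f_{j+2}$.

Apply Bernstein's inequality to $f^*$ and to each $f_j-f^*$, and take a union bound. With probability $1-O(m^{-2})$, we get $|(P_m-P)f^*|\le C\sqrt{\log m/m}$ and, for all $f\in\mathcal F$,
$$|(P_m-P)(f-f^*)|\le C\sqrt{\frac{|Pf-(1-\alpha)|\log m}{m}}+C\frac{\log m}{m}.\tag{8}$$
Work on the intersection of this event with the event in the hypothesis.

For any $z$, the member $f=f_{\mu_z,a(\mathcal D,z)}$ satisfies $|P_mf-a|\le1/(m+1)$. Therefore
$$Pf=1-\alpha+A-(P_m-P)f^*-(P_m-P)(f-f^*)+O(n^{-3/5}).$$
Using (8) with $|Pf-(1-\alpha)|\le1$ gives $|Pf-(1-\alpha)|\le Cn^{-2/5}$. Using (8) again gives
$$|Pf-a_0|\le Cn^{-3/5},\qquad a_0:=1-\alpha+A-(P_m-P)f^*.$$

The number $a_0$ does not depend on $z$. So, for large $n$, the function $\varphi(\mathcal D;\cdot)$ lies between the members of $P$-levels $a_0\pm2Cn^{-3/5}$. Integrating gives $c=a_0+O(n^{-3/5})$. On the excluded event all quantities are bounded, so that event contributes $O(n^{-1})$ in $L^2$. Finally, $|a_0-(1-\alpha)|\le Cn^{-2/5}$ on the good event, and taking expectations gives the bounds on $q_n$. ∎

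## B. Proofs

### B.1 Proof of Theorem 1

If $W=0$, then (2) follows from (1) and (3) is vacuous. Assume $W>0$.

**The perturbation.** Define
$$h(x,y)=q(x,y)-\kappa r(x)-(1-\kappa)\beta.$$
Then $|h|\le1$ and $Ph=0$. Its conditional mean given $X=x$ is $h_X(x)=(1-\kappa)(r(x)-\beta)$.

Write $\sigma^2=\mathbb E\operatorname{Var}(q(Z)\mid X)$, so that $W=\sigma^2+(1-\kappa)B$. The terms in $h=(q-r)+(1-\kappa)(r-\beta)$ are orthogonal, and $(n+N)(1-\kappa)=n$. Hence
$$P(qh)=W,\qquad Ph^2=\sigma^2+(1-\kappa)^2B\le W,\qquad nPh^2+NPh_X^2=nW.\tag{9}$$

Let $t=s/\sqrt{nW}\le1$ and $dQ=(1-th)\,dP$. The likelihood ratio of the data under $Q$ is
$$\Lambda=\prod_{i=1}^n\big(1-th(Z_i)\big)\prod_{j=1}^N\big(1-th_X(\tilde X_j)\big).$$
It has mean one. By (9),
$$\mathbb E\Lambda^2=(1+t^2Ph^2)^n(1+t^2Ph_X^2)^N\le e^{s^2}.$$
So its standard deviation is at most $\chi:=\sqrt{e^{s^2}-1}$.

**Coverage under $Q$.** Put $H=\int\varphi(\mathcal D;z)h(z)\,dP(z)$. Then $\mathbb EH=P(qh)=W$. Since $0\le\varphi\le1$, we have $\mathbb E(\varphi-q)^2\le q(1-q)$ at each $z$. Cauchy–Schwarz then gives
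$$\operatorname{Var}(H)\le R\cdot Ph^2\le RW.$$
The test example is also drawn from $Q$, so $\beta(Q)=\mathbb E[\Lambda(c-tH)]$. Consequently,
$$-\delta\le\beta(Q)-\beta=\operatorname{Cov}(\Lambda,c)-tW-t\operatorname{Cov}(\Lambda,H)\le\chi\sqrt{V/n}-tW+t\chi\sqrt{RW}.$$
Multiplying by $\sqrt n$ proves (3).

**Deducing (2).** By (1), we must show $V\ge W-2\sqrt b$, where $b=\delta\sqrt n$. If $b=0$, divide (3) by $s$ and let $s\downarrow0$. If $b\ge1$ or $b>nW$, then $W\le\sqrt b$ and there is nothing to prove.

Otherwise take $s=\sqrt b$. We have $s\le\chi\le se^{s^2/2}$ and $W,R\le1/4$. So (3) yields
$$\sqrt V\ge(1-s^2/2)\sqrt W-b/s-s\sqrt R\ge\sqrt W-\tfrac74\sqrt b.$$
Hence either $V\ge W$, or $W-V\le2\sqrt W(\sqrt W-\sqrt V)\le\tfrac74\sqrt b$. ∎

### B.2 Proof of Theorem 2

**Validity.** Since $|[\Delta]-\bar\Delta|\le2\rho$, the level $a$ lies in $[0,1]$. Condition on the pilot examples and let $z$ be the test example. Both $\mu_z$ and $a$ are symmetric in the $m+1$ examples that form $\mu_z$. By exchangeability,
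$$\beta(Q)=\mathbb E\big[\mu_zf_{\mu_z,a}\big]=\mathbb Ea.\tag{10}$$
Every choice of $m+1$ inputs gives $[\Delta]$ the same distribution, again by exchangeability. Thus $\mathbb E[\Delta]=\mathbb E\bar\Delta$, where $[\Delta]$ is the clipped statistic, and $\mathbb Ea=1-\alpha$.

**Linearization.** Under a uniformly random choice of the $m+1$ inputs, the unclipped $\Delta$ has mean zero, and $|\Delta|\le1$. Hoeffding's inequality for sampling without replacement [15] bounds the probability of clipping, and gives
$$|\bar\Delta|\le2e^{-2(m+1)\rho^2}.$$

Let $A$ be the mean of $w$ over the $m$ calibration inputs, minus its mean over those and the $N$ unlabeled inputs together. Then $|\Delta-A|\le2/(m+1)$ for every $z$.

Put $\kappa'=N/(m+N)$. Given the pilot, $A$ is a centered weighted sum of independent $[0,1]$-valued variables, and its squared weights sum to $\kappa'/m$. By Hoeffding's inequality, $|A|\le n^{-2/5}$ outside an event of probability $O(n^{-2})$. Off that event, clipping is inactive for large $n$.

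Lemma 1 therefore applies. It gives $q_n\to f^*$ in $L^1(P)$ and
$$c-(1-\alpha)=U+o_{L^2}(n^{-1/2}),\qquad U:=A-(P_m-P)f^*.$$
Given the pilot, $U$ has mean zero and
$$m\,\mathbb E[U^2\mid\text{pilot}]=\operatorname{Var}_P(f^*-\kappa'w)+\kappa'(1-\kappa')\operatorname{Var}_P(w).\tag{11}$$

**Consistency of the pilot.** Let $r^*(x)=\mathbb E[f^*(Z)\mid X=x]$. We compare $w$ with $r^*$ in three steps.

1. The uniform bound in the proof of Lemma 1, with sample size $k$, gives $P|\hat f-f^*|=|P\hat f-(1-\alpha)|\to0$ in probability. By Jensen's inequality, the cell means of $\hat f$ and $f^*$ differ by $o(1)$ in mean square.
2. Given $\hat f$, the histogram estimate differs from the cell means of $\hat f$ by $O(|\Pi_k|/k)$ in mean square [12, Ch. 4].
3. The cell means of $f^*$ converge to $r^*$ in $L^2$, by martingale convergence.

Hence $\mathbb E\,P(w-r^*)^2\to0$. Since $\kappa'\to\kappa$ and $m/n\to1$, Eq. (11) gives
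$$V_n\to\mathbb E\operatorname{Var}(f^*\mid X)+\big[(1-\kappa)^2+\kappa(1-\kappa)\big]\operatorname{Var}(r^*)=W_\kappa(f^*).$$
Also $W_{\kappa_n}(q_n)\to W_\kappa(f^*)$, so the last claim follows from (1). ∎

### B.3 Proof of Theorem 3

**Part 1.** Every fixed $s>0$ is allowed in (3) for large $n$. Passing to the limit gives
$$(s-u)\sqrt W\le\sqrt{e^{s^2}-1}\,\liminf\sqrt{V_n},$$
which proves the first claim.

For valid methods, $0\le\delta_n\le\beta_n-(1-\alpha)$. Take $s=1$ in (3) and apply Cauchy–Schwarz:
$$\sqrt W-o(1)\le\delta_n\sqrt n+\sqrt{e-1}\sqrt{V_n}\le\sqrt e\,\big(n\delta_n^2+V_n\big)^{1/2}.$$
The second claim follows because $n\delta_n^2+V_n\le n\,\mathbb E(c_n-(1-\alpha))^2$.

**Part 2: construction.** The continuous function $s\mapsto s-(1-e^{-s^2})/s$ tends to $0$ as $s\downarrow0$ and to $\infty$ as $s\to\infty$. Choose $s$ at which it equals $u$, with $s=1$ when $u=1/e$.

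Use the path through $f^*$, no pilot ($m=n$), and $w(x)=\mathbb E_P[f^*(Z)\mid X=x]$. Put $\kappa'=N/(n+1+N)$ and define
$$\zeta=\sqrt{n/W}\,\big(1-\alpha-\mu_zf^*+\Delta\big),$$
$$v(Q)=\frac{n}{(n+1)W}\Big[\operatorname{Var}_Q(f^*-\kappa'w)+\kappa'(1-\kappa')\operatorname{Var}_Q(w)\Big].$$
When the data and $z$ are drawn from $Q$, the variance of $\zeta$ is $v(Q)$. We have $v(P)\to1$ and $0\le v(Q)\le2/W$. The estimate $\hat v=v(\mu_z)$ satisfies $\hat v-v(Q)\to0$ in probability, uniformly in $Q$.

Let
$$g(\zeta,v)=s-\frac1s-\zeta+\frac1s\exp\!\Big(s\zeta-s^2-\frac{s^2v}2\Big).$$
Uniformly over $v\in[0,2/W]$, this function is bounded below and tends to $+\infty$ as $|\zeta|\to\infty$. Define
$$G=\min\big\{\sqrt W\,g(\zeta,\hat v),\ \rho\sqrt n\big\},\qquad \varepsilon_n=\max\big\{0,-\inf_Q\mathbb E_QG\big\}.$$
Use (5) with the level
$$a=1-\alpha+[\Delta]-\bar\Delta+\frac{G+\varepsilon_n}{\sqrt n}.$$

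Since $G$ is bounded below, $\varepsilon_n$ is bounded and $a\in[0,1]$ for large $n$. For the finitely many other $n$, use Theorem 2. The level is symmetric in the examples forming $\mu_z$. So (10) gives $\beta(Q)\ge1-\alpha$ for every $Q$.

**Part 2: the correction $\varepsilon_n$ vanishes.** Take any sequence $Q_n$. Pass to a subsequence along which $\mathbb E_{Q_n}\zeta\to\theta\in[-\infty,\infty]$ and $v(Q_n)\to v$. The centered $\zeta$ is a sum of independent terms of size $O(n^{-1/2})$, so it converges in law to $\mathcal N(0,v)$.

If $\theta$ is infinite, then $G\to+\infty$ in probability. Otherwise $G/\sqrt W$ converges in law to $g(\xi,v)$ with $\xi\sim\mathcal N(\theta,v)$, and
$$\mathbb E\,g(\xi,v)=\frac1s\Big(e^{s(\theta-s)}-1-s(\theta-s)\Big)\ge0.$$
In both cases, Fatou's lemma gives $\liminf\mathbb E_{Q_n}G\ge0$. Hence $\varepsilon_n\to0$.

**Part 2: behavior at $P$.** Let $A_0$ and $U$ be the variables called $A$ and $U$ in Appendix B.2. Put $\zeta_0=\sqrt{n/W}\,U$. This variable is uniformly sub-Gaussian and converges in law to $\xi\sim\mathcal N(0,1)$.

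By Hoeffding's inequality, outside an event of probability $O(n^{-2})$ we have, for every $z$,
$$|\zeta_0|\le C\sqrt{\log n},\qquad |\zeta-\zeta_0|\le Cn^{-1/2},\qquad |\hat v-v(P)|\le C\sqrt{\log n/n}.$$
In this range, $g$ and its first derivatives are at most $n^{o(1)}$ in absolute value. Lemma 1 therefore applies with
$$A=A_0+\min\big\{\sqrt{W/n}\;g(\zeta_0,v(P)),\ \rho\big\}+\varepsilon_n/\sqrt n.$$
It gives $q_n\to f^*$ in $L^1(P)$, and hence $R_n\to0$. It also gives
$$\sqrt{n/W}\,\big(c-(1-\alpha)\big)\ \Rightarrow\ \xi+g(\xi,1)=s-\frac1s+\frac{e^{-s^2}}s\,e^{s\xi-s^2/2}.$$
The first two moments converge as well, because $\zeta_0$ is uniformly sub-Gaussian.

The limit has mean $u$ and variance
$$\frac{e^{-2s^2}(e^{s^2}-1)}{s^2}=\frac{(s-u)^2}{e^{s^2}-1}\le\psi(u).$$
Since $\delta_n\le\beta_n-(1-\alpha)$, part 1 forces equality. For $s=1$, the second moment is $e^{-2}+(e-1)e^{-2}=1/e$. ∎

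### B.4 Proof of Theorem 4

Work in $L^2(P_X\times\text{counting measure})$. The functions with values in $[0,1]$ form a weakly compact set. The maps $f\mapsto Pf$ and $f\mapsto L(f)$ are linear and continuous. The map $W_\kappa$ is convex and continuous, and hence weakly lower semicontinuous. In particular, the minimum defining $V^*(L)$ is attained.

**Part 1.** Theorem 1 gives $V_n\ge W_\kappa(q_n)-o(1)$. Choose a subsequence that realizes $\liminf V_n$ and along which $q_n$ converges weakly to some $f$. Then $Pf=1-\alpha$ and $L(f)\le L$, so
$$\liminf V_n\ge W_\kappa(f)\ge V^*(L).$$

For attainment, apply Theorem 2 to the path through a minimizer $f_0$. On this path, $f_{P,a}\to f_0$ uniformly as $a\to1-\alpha$. The pointwise bounds in Lemma 1 give $q_n\to f_0$ uniformly. Therefore $L(q_n)\to L(f_0)$ and $V_n\to V^*(L)$.

**Part 2.** Every weak limit point $f$ of $(q_n)$ has $W_\kappa(f)=0$, so $\operatorname{Var}(f(Z)\mid X)=0$ almost surely. Since all labels have positive probability, $f(x,y)$ does not depend on $y$ for almost every $x$. Hence $L(f)=K\,Pf=(1-\alpha)K$.

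**Part 3.** Given $X$, the variable $1/p_Y(X)$ has mean $K$ and variance $\sum_y1/p_y(X)-K^2$. Moreover,
$$L(q)-\beta K=\mathbb E\Big[\big(q(X,Y)-r(X)\big)\Big(\frac1{p_Y(X)}-K\Big)\Big].$$
When $\delta=0$, Theorem 1 gives $\mathbb E(q-r)^2\le W\le V$. Cauchy–Schwarz now proves (7). ∎
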